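# A Short Proof of Quadratic Growth over the Tensor Nuclear Norm Ball Under Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garber and Kaplan proved that an objective $g(\mathcal A\mathcal X)+\langle\mathcal C,\mathcal X\rangle$, with $g$ strongly convex, grows quadratically over the tensor nuclear norm ball when its minimizer is unique and strictly complementary. Their proof lifts the problem to a linearly constrained spectrahedron. We obtain the following directly:

- A one-page proof of the same theorem, for tensors of any order. It rests on a convex quadratic form that equals $1$ on every rank-one matrix of unit norm.
- A growth constant expressed through the restriction of $\mathcal A$ to the optimal face.
- A short common proof of their two theorems on low-rank projections, with radii at least as large.

## 1 Introduction

The tensor nuclear norm (TNN) of Lu et al. [12] is a tractable convex surrogate for rank in tensor recovery. It leads to the problem
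$$\min_{\|\mathcal X\|_*\le 1} f(\mathcal X),\qquad \mathcal X\in\mathbb R^{n_1\times\cdots\times n_d},\tag{1}$$
with $f$ convex. In applications such as tensor completion, $f$ is not strongly convex. Projected gradient methods still converge linearly if $f$ is smooth and grows quadratically away from its minimizer [13].

Garber and Kaplan [10, Theorem 1] established this growth under strict complementarity (SC). Our aim is a simpler proof of that theorem, with the same hypotheses and conclusion. We also treat their Theorems 2 and 3, which bound the tubal rank of projected steps near an optimal solution. No lemma of [10] is assumed.

Our contributions are the following:

- We bound $f(\mathcal X)-f(\mathcal X^*)$ from below, on the whole ball, by one explicit quadratic form in $\mathcal X-\mathcal X^*$. Uniqueness makes this form positive definite. See Section 3.2.
- We derive from this form an interpretable growth constant, as asked for in [10, Remark 1]. See Section 3.2.
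- We deduce both rank theorems from one perturbation lemma. See Sections 3.3 and 4.

Table 1 compares the two proofs of quadratic growth.

| Step | In [10] | Here |
|---|---|---|
| Passing to matrices | Fourier transform, Hermitian dilation, real embedding, added linear constraints | The real block-circulant matrix |
| Using SC | Subdifferential of the TNN, joint SVD of solution and gradient, spectral gap | The definition of relative interior |
| Curvature of the ball | Block estimates on a spectrahedron | Evaluating a quadratic form at rank-one matrices |
| Using uniqueness | Uniqueness and KKT conditions for the lifted problem | A line segment in the original ball |
| Concluding | A chain of distance estimates | Positive definiteness |

*Table 1: Ingredients of the two proofs.*

### 1.1 Additional related work

The proof in [10] follows Ding, Fan and Udell [4], who reduce the matrix nuclear norm ball to the spectrahedron treated by Ding, Fei, Xu and Yang [5]. Ding and Udell [7] give an elementary approach to error bounds for conic programs under SC; see [6] for recent work in that setting. Applying conic results to (1) requires a conic reformulation first. Our last step, in which uniqueness forces $\mathcal A$ to be injective along the optimal face, is the argument of [5] and [7, Lemma 2].

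For the matrix nuclear norm as a regularizer, Zhou and So [17] combine metric subregularity of the subdifferential with bounded linear regularity. Cui, Ding and Zhao [2] treat spectral functions, and Fadili, Nghia and Phan [8] characterize strong minima, taking growth of the norm as an input. Closest to our Lemma 2 is Nghia's global growth inequality with an explicit modulus [14, Lemma 4.2], so the existence of such a bound is not new. The inequality $q\le\|\cdot\|_*^2$ behind Lemma 2 also follows from Weyl's comparison of eigenvalues and singular values [16], applied to the second elementary symmetric function.

The simplification lies in how growth is obtained. The estimates in [7, 14, 17] concern the face exposed by a general subgradient or dual slack, which is described through a spectral decomposition of that matrix. Under SC we need only one subgradient, the polar factor of the solution, and for it the estimate reduces to a rank-one identity. The gradient is never decomposed. We know of no earlier proof of the tensor theorem other than that of [10].

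For the rank theorems our gain is more modest. The use of the Ky Fan and Weyl inequalities is due to Garber [9] and is followed in [10]. We shorten the argument by estimating the projection threshold itself.

### 1.2 Organization

The main text states the results and sketches the arguments, and the appendices contain the full proofs. The complete proof of quadratic growth consists of Appendices A and B.1.

### 1.3 Notation

Tensors are written $\mathcal X$ and matrices $X$. We set $N=n_3\cdots n_d$. Inner products are entrywise, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ are the Frobenius, spectral and nuclear norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. In a *compact* SVD $U\Sigma V^\top$, the diagonal matrix $\Sigma$ is positive definite. We write $\Pi$ for the Euclidean projection onto the unit TNN ball and $\operatorname{ri}$ for relative interior.

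## 2 Tensor Preliminaries

Index the frontal slices $X^{(a)}\in\mathbb R^{n_1\times n_2}$ of $\mathcal X$ by $a\in\mathbb Z_{n_3}\times\cdots\times\mathbb Z_{n_d}$. The block-circulant matrix $\operatorname{bcirc}(\mathcal X)$ has $(a,b)$ block $X^{(a-b)}$. These matrices form a linear subspace $L\subseteq\mathbb R^{n_1N\times n_2N}$.

Let $\bar X^{(\omega)}$ be the *Fourier slices*, that is, the frontal slices of the discrete Fourier transform of $\mathcal X$ along dimensions $3,\dots,d$. With $\Phi$ the unitary Fourier matrix of the index group, the classical diagonalization of circulants [3] reads
$$(\Phi\otimes I_{n_1})\operatorname{bcirc}(\mathcal X)(\Phi\otimes I_{n_2})^{\mathsf H}=\operatorname{diag}\big(\bar X^{(\omega)}\big)_\omega.\tag{2}$$

For a matrix $M$ with compact SVD $U\Sigma V^\top$ and any $\varphi:(0,\infty)\to\mathbb R$, put $\varphi[M]=U\varphi(\Sigma)V^\top$. The following property of such functions is known (cf. [1]). It is proved in Appendix A.1.

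**Lemma 1.** *If $M\in L$, then $\varphi[M]\in L$. In the coordinates (2), $\varphi[\cdot]$ acts on each diagonal block separately.*

### 2.1 The tensor nuclear norm

**Definition 1** (norms and tubal rank [10, 12]).
$$\|\mathcal X\|_*=\frac1N\sum_\omega\|\bar X^{(\omega)}\|_*,\qquad \|\mathcal X\|_2=\max_\omega\|\bar X^{(\omega)}\|_2,\qquad \operatorname{rank_t}(\mathcal X)=\max_\omega\operatorname{rank}\bar X^{(\omega)}.$$

The t-SVD formula $\sum_i\mathcal S(i,i,1,\dots,1)$ gives the same nuclear norm, because the first entry of an inverse Fourier transform is an average.

We call $X=\operatorname{bcirc}(\mathcal X)/N$ *the matrix of* $\mathcal X$. By (2) and by counting entries,
$$\|\mathcal X\|_*=\|X\|_*,\qquad \langle\mathcal X,\mathcal Y\rangle=N\langle X,Y\rangle.\tag{3}$$
The unit TNN ball thus corresponds to $B=\{X\in L:\|X\|_*\le1\}$.

The next lemma is the key step. It concerns real matrices only, and is proved in Appendix A.2.

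**Lemma 2.** *Let $X^*=U\Sigma V^\top$ be a compact SVD with $\operatorname{tr}\Sigma=1$, and let $W=UV^\top$. For $D$ of the same size, define*
$$q(D)=\|D\|_F^2-\operatorname{tr}(S^2)+(\operatorname{tr}S)^2,\qquad S=U^\top DV.$$

*(i) $q(D)\ge0$, with equality exactly when $D=USV^\top$ and $S$ is symmetric with trace zero.*

*(ii) If $\|X\|_*\le1$, then $q(X-X^*)\le2\langle W,X^*-X\rangle$.*

## 3 Smooth Problems Under Strict Complementarity

In this section $f$ is convex and differentiable.

### 3.1 Definition and matrix form

**Definition 2** (strict complementarity, as in [10]). An optimal solution $\mathcal X^*$ of (1) satisfies SC if $-\nabla f(\mathcal X^*)$ lies in the relative interior of the normal cone of the unit TNN ball at $\mathcal X^*$.

Let $X^*$ be the matrix of $\mathcal X^*$, and put
$$G=\operatorname{bcirc}(\nabla f(\mathcal X^*)),\qquad \mathcal N=\{H\in L:\langle H,X-X^*\rangle\le0\ \text{ for all }X\in B\}.$$
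By (3), $\langle\nabla f(\mathcal X^*),\mathcal D\rangle=\langle G,D\rangle$ for every tensor $\mathcal D$ with matrix $D$. Optimality says $-G\in\mathcal N$, and SC says $-G\in\operatorname{ri}\mathcal N$. When $\|X^*\|_*=1$, we use $U,\Sigma,V,W,q$ as in Lemma 2, and set $\rho=\operatorname{rank}X^*$.

### 3.2 Quadratic growth

**Theorem 1** (quadratic growth; [10, Theorem 1]). *Let $f(\mathcal X)=g(\mathcal A\mathcal X)+\langle\mathcal C,\mathcal X\rangle$, with $\mathcal A$ a linear map into $\mathbb R^m$ and $g$ an $\alpha$-strongly convex function. If (1) has a unique optimal solution $\mathcal X^*$ and it satisfies SC, then there is $\gamma>0$ such that*
$$f(\mathcal X)-f(\mathcal X^*)\ge\gamma\|\mathcal X-\mathcal X^*\|_F^2\qquad\text{whenever }\|\mathcal X\|_*\le1.$$

*Proof sketch.* Suppose $\|\mathcal X^*\|_*=1$. Since $W\in\mathcal N$, SC gives $-G-\delta W\in\mathcal N$ for some $\delta>0$. With $\mathcal D=\mathcal X-\mathcal X^*$, Lemma 2 and strong convexity then yield
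$$f(\mathcal X)-f(\mathcal X^*)\ge\frac\alpha2\|\mathcal A\mathcal D\|^2+\frac\delta2\,q(D).$$
A null direction of this quadratic form would produce a segment of minimizers, so the form is positive definite. The full proof is in Appendix B.1.

The constant can be made explicit. Let $\mathcal T=\{\mathcal D:q(D)=0\}$, the space of directions along the optimal face. The following is proved in Appendix B.3.

**Proposition 1.** *In Theorem 1, suppose $\|\mathcal X^*\|_*=1$. Let*
$$\delta=\sigma_1(G)-\sigma_{\rho+1}(G),\qquad \mu=\min\{\|\mathcal A\mathcal D\|:\mathcal D\in\mathcal T,\ \|\mathcal D\|_F=1\},$$
*with $\mu=\infty$ if $\mathcal T=\{0\}$. Let $\ell$ be the Euclidean operator norm of $\mathcal A$. Then $\delta,\mu>0$, and one may take*
$$\gamma=\frac12\left[\frac1{\alpha\mu^2}+\frac N\delta\Big(1+\frac{\ell^2}{\mu^2}\Big)\right]^{-1}.$$

**Remark 1.** The gap $\delta$ is the complementarity measure of [10]. The first term in the bracket accounts for growth along the face, and the second for growth away from it. The ratio $\ell/\mu$ is the analogue of the condition number in [7].

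### 3.3 Tubal rank of projected gradient steps near a minimizer

Let $\mathcal G\ne0$ be a tensor such that $-\mathcal G$ is normal to the unit TNN ball at a feasible point $\mathcal X^*$. Let $\lambda=\|\mathcal G\|_2$, and let $k$ be the multiplicity of $\lambda$ as a singular value of $\operatorname{bcirc}(\mathcal G)$. For $1\le r<\min\{n_1,n_2\}$, define
$$\delta(r)=\lambda-\max_\omega\sigma_{r+1}(\bar G^{(\omega)}),\qquad \Delta(r)=\frac1{\sqrt N}\max_{1\le j\le r}\frac{\delta(r-j+1)}{j^{-1/2}+k^{-1/2}}.$$

**Lemma 3.** *Suppose $\delta(r)>0$ and $\eta\ge0$. If $\|\mathcal E\|_F\le\eta\Delta(r)$ or $\|\mathcal E\|_2\le\eta\delta(r)/2$, then $\operatorname{rank_t}\Pi[\mathcal X^*-\eta\mathcal G+\mathcal E]\le r$.*

Let $\beta$ and $\beta_2$ be Lipschitz constants of $\nabla f$ in the Frobenius and spectral norms. Here and in Section 4, as in the proofs of [10], Lipschitz bounds are understood to hold at the points being compared.

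**Theorem 2** (cf. [10, Theorem 2]). *Let $\mathcal X^*$ be optimal for (1), with $\mathcal G=\nabla f(\mathcal X^*)\neq0$. Suppose $\delta(r)>0$ and $\eta\ge0$. If*
$$\|\mathcal X-\mathcal X^*\|_F\le\frac{\eta\Delta(r)}{1+\eta\beta}\qquad\text{or}\qquad\|\mathcal X-\mathcal X^*\|_2\le\frac{\eta\delta(r)}{2(1+\eta\beta_2)},$$
*then $\operatorname{rank_t}\Pi[\mathcal X-\eta\nabla f(\mathcal X)]\le r$.*

**Remark 2.** This contains the statement in [10]. Let $\nu$ be the largest multiplicity of the top singular value of a Fourier slice of $\mathcal G$, and let $z$ be the number of nonzero Fourier slices. The hypothesis there is $r\ge\nu$, which implies $\delta(r)>0$. The spectral radius there equals ours. The Frobenius radius there uses only $j=1$ and $j=\nu$, with $\sqrt{\nu z}/k$ in place of $k^{-1/2}$. Since $k\le\nu z$, it is at most ours.

*Proof sketch.* The projection thresholds all Fourier slices at a common level, which is $\eta\lambda$ when $\mathcal E=0$. Ky Fan's inequality limits how far this level can fall. Weyl's inequality limits how far the $(r+1)$st singular value of a slice can rise. The full proofs are in Appendices B.4 and B.5.

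## 4 Nonsmooth Problems

Suppose $f(\mathcal X)=\max_{y\in\mathcal K}F(\mathcal X,y)$, with $\mathcal K$ convex and compact and $F$ smooth and convex–concave. Let $\nabla_{\mathcal X}F$ be $\beta_X$-Lipschitz in $\mathcal X$ and $\beta_{Xy}$-Lipschitz in $y$, in Euclidean norms. Lemma 3 also covers the primal steps of the extragradient method.

**Theorem 3** (cf. [10, Theorem 3]). *Let $(\mathcal X^*,y^*)$ be a saddle point of $F$ over the product of the unit TNN ball and $\mathcal K$, with $\mathcal G=\nabla_{\mathcal X}F(\mathcal X^*,y^*)\ne0$. Suppose $\delta(r)>0$, $\eta\ge0$ and $w\in\mathcal K$. If*
$$\max\big\{\|\mathcal X-\mathcal X^*\|_F,\ \|(\mathcal Z,w)-(\mathcal X^*,y^*)\|\big\}\le\frac{\eta\Delta(r)}{1+\sqrt2\,\eta\max\{\beta_X,\beta_{Xy}\}},$$
*then $\operatorname{rank_t}\Pi[\mathcal X-\eta\nabla_{\mathcal X}F(\mathcal Z,w)]\le r$.*

The comparison of Frobenius radii in Remark 2 applies here too. The proof is in Appendix C.

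## Appendix A: Proofs omitted from Section 2

### A.1 Proof of Lemma 1

Choose a real polynomial $p$ with $\sigma p(\sigma^2)=\varphi(\sigma)$ at every nonzero singular value $\sigma$ of $M$. Then $\varphi[M]=M\,p(M^\top M)$. Transposes, linear combinations and products of block-circulant matrices are block circulant, so $\varphi[M]\in L$. In the coordinates (2), the same formula sends each diagonal block $Y$ to $Yp(Y^{\mathsf H}Y)=\varphi[Y]$. ∎

### A.2 Proof of Lemma 2

We have $\|D-USV^\top\|_F^2=\|D\|_F^2-\|S\|_F^2$ and $\frac12\|S-S^\top\|_F^2=\|S\|_F^2-\operatorname{tr}(S^2)$. Hence
$$q(D)=\|D-USV^\top\|_F^2+\tfrac12\|S-S^\top\|_F^2+(\operatorname{tr}S)^2.\tag{4}$$
This proves (i) and shows that $q$ is convex.

If $D=uv^\top$ with unit vectors $u,v$, then $S$ has rank at most one. So $\operatorname{tr}(S^2)=(\operatorname{tr}S)^2$, and $q(uv^\top)=1$. By the SVD, any $X$ with $\|X\|_*\le1$ is a convex combination of such matrices and $0$. Therefore $q(X)\le1$.

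Now take $D=X-X^*$, so that $U^\top XV=\Sigma+S$. Using $\|X^*\|_F^2=\operatorname{tr}(\Sigma^2)$ and $\langle X^*,D\rangle=\operatorname{tr}(\Sigma S)$, we get
$$1\ge q(X)=\|X^*+D\|_F^2-\operatorname{tr}\big((\Sigma+S)^2\big)+(1+\operatorname{tr}S)^2=1+2\operatorname{tr}S+q(D).$$
Since $\operatorname{tr}S=\langle W,D\rangle$, this is (ii). ∎

## Appendix B: Proofs omitted from Section 3

### B.1 Proof of Theorem 1

Suppose first that $\|X^*\|_*=1$. Lemma 1 with $\varphi\equiv1$ gives $W\in L$, and Lemma 2 then gives $W\in\mathcal N$. The affine hull of the cone $\mathcal N$ is therefore a linear space containing $W$. As $-G\in\operatorname{ri}\mathcal N$, there is $\delta>0$ with
$$-G-\delta W\in\mathcal N.\tag{5}$$

Let $\mathcal X$ be feasible, and let $D$ be the matrix of $\mathcal D=\mathcal X-\mathcal X^*$. By (5) and Lemma 2(ii),
$$\langle G,D\rangle\ge-\delta\langle W,D\rangle\ge\frac\delta2\,q(D).$$
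Strong convexity of $g$ now gives
$$f(\mathcal X)-f(\mathcal X^*)\ \ge\ \frac\alpha2\|\mathcal A\mathcal D\|^2+\langle G,D\rangle\ \ge\ \frac\alpha2\|\mathcal A\mathcal D\|^2+\frac\delta2\,q(D)=:Q(\mathcal D).\tag{6}$$

The quadratic form $Q$ is positive semidefinite on the space of all tensors. Let $\mathcal D$ be any tensor with $Q(\mathcal D)=0$. Then $\mathcal A\mathcal D=0$, and $D=USV^\top$ with $S$ symmetric of trace zero. For small $|t|$, the matrix $\Sigma+tS$ is positive definite with trace one, so
$$\|\mathcal X^*+t\mathcal D\|_*=\|U(\Sigma+tS)V^\top\|_*=1.$$
Because $\mathcal A\mathcal D=0$, the function $t\mapsto f(\mathcal X^*+t\mathcal D)$ is affine. It has a local minimum at $t=0$, so it is constant. Uniqueness forces $\mathcal D=0$. Thus $Q$ is positive definite, and its least eigenvalue serves as $\gamma$.

If $\|X^*\|_*<1$, then $G=0$ and (6) holds with $q$ replaced by $0$. Every $\mathcal X^*+t\mathcal D$ is feasible for small $|t|$, so the same argument shows that $Q$ is positive definite. ∎

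### B.2 The normal cone

Proposition 1 and Lemma 3 use the following form of Watson's description of the subdifferential of the nuclear norm [15].

**Lemma 4.** *If $\|X^*\|_*=1$, then*
$$\mathcal N=\{\lambda W+R\in L:\ U^\top R=0,\ RV=0,\ \|R\|_2\le\lambda\}.$$

*Proof.* A matrix $H$ of this form has $\|H\|_2=\lambda=\langle H,X^*\rangle$, so it lies in $\mathcal N$.

Conversely, let $0\ne H\in\mathcal N$, and let $\lambda=\|H\|_2$ have multiplicity $k$. Take $\varphi=1/k$ at $\lambda$ and $\varphi=0$ elsewhere. By Lemma 1, $\varphi[H]\in B$. Writing $u_i,v_i$ for the columns of $U,V$, we obtain
$$\lambda=\langle H,\varphi[H]\rangle\le\langle H,X^*\rangle=\sum_i\Sigma_{ii}\,u_i^\top Hv_i\le\lambda.$$
Hence $u_i^\top Hv_i=\lambda$ for all $i$. Equality in Cauchy–Schwarz gives $HV=\lambda U$ and $H^\top U=\lambda V$. Then $R=H-\lambda W=H(I-VV^\top)$ has the required properties. ∎

### B.3 Proof of Proposition 1

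Write $-G=\lambda W+R$ as in Lemma 4, so that $\lambda=\sigma_1(G)$ and $\|R\|_2=\sigma_{\rho+1}(G)$. By the same lemma, the largest $\delta$ satisfying (5) is $\lambda-\|R\|_2$. This gap is therefore positive, and we use it in (6). Also $\mu>0$, since $Q$ is positive definite.

Given $\mathcal D$, put
$$D_0=U\Big(\frac{S+S^\top}2-\frac{\operatorname{tr}S}\rho I\Big)V^\top=\frac{WW^\top DW^\top W+WD^\top W}2-\frac{\langle W,D\rangle}\rho W.$$
The second expression shows that $D_0\in L$. The first shows that its tensor $\mathcal D_0$ lies in $\mathcal T$. Moreover $D-D_0$ is orthogonal to $D_0$, and by (4),
$$\|D-D_0\|_F^2=\|D-USV^\top\|_F^2+\tfrac14\|S-S^\top\|_F^2+\tfrac1\rho(\operatorname{tr}S)^2\le q(D).$$
Set $a=\|\mathcal A\mathcal D\|$ and $b=\|\mathcal D-\mathcal D_0\|_F$. Then $2Q(\mathcal D)\ge\alpha a^2+\delta b^2/N$ by (3), and $\|\mathcal D_0\|_F\le(a+\ell b)/\mu$. By Cauchy–Schwarz,
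$$\|\mathcal D\|_F^2\le\frac{(a+\ell b)^2}{\mu^2}+b^2\le\left[\frac1{\mu^2}\Big(\frac1\alpha+\frac{N\ell^2}\delta\Big)+\frac N\delta\right]2Q(\mathcal D).$$
Together with (6), this proves the claim. ∎

### B.4 Proof of Lemma 3

We use three standard matrix facts.

- The projection of $P$ onto $\{Y:\|Y\|_*\le N\}$ replaces each singular value $\sigma$ by $(\sigma-\theta)_+$, for some $\theta\ge0$, and keeps the singular vectors (see [9, Lemma 1]).
- The Ky Fan sum $\|P\|_{(k)}=\sum_{i\le k}\sigma_i(P)$ is a norm [11].
- Weyl's inequality $\sigma_{i+j-1}(Y+Z)\le\sigma_i(Y)+\sigma_j(Z)$ holds for complex matrices [11].

If $\eta=0$, then $\mathcal E=0$. Since $\mathcal X^*=\Pi[\mathcal X^*-\mathcal G]$, this case follows from the case $\eta=1$, $\mathcal E=0$. So assume $\eta>0$.

Let $G$, $E$ and $P_0$ be the unnormalized block-circulant matrices of $\mathcal G$, $\mathcal E$ and $\mathcal X^*-\eta\mathcal G$, and let $P=P_0+E$. By Lemma 1, the matrix projection of $P$ lies in $L$. It is therefore the block-circulant matrix of the tensor projection, and it thresholds every Fourier slice at the same level $\theta$. It suffices to show that $\sigma_{r+1}(\bar P^{(\omega)})\le\theta$ for all $\omega$.

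Either hypothesis on $\mathcal E$ provides $1\le j\le r$ such that, with $s=r-j+1$,
$$\delta(s)>0\qquad\text{and}\qquad\sigma_j(E)+\|E\|_{(k)}/k\le\eta\delta(s).\tag{7}$$
In the spectral case take $j=1$. In the Frobenius case take the maximizer in $\Delta(r)$, and use $\sigma_j(E)\le\|E\|_F/\sqrt j$, $\|E\|_{(k)}\le\sqrt k\|E\|_F$ and $\|E\|_F=\sqrt N\|\mathcal E\|_F$.

As $\mathcal G\ne0$, we have $\|X^*\|_*=1$. Lemma 4 gives $-G=\lambda W+R$, so $k\ge\rho$ and
$$P_0=U(N\Sigma+\eta\lambda I)V^\top+\eta R.\tag{8}$$
Hence $\|P_0\|_{(k)}=N+k\eta\lambda$. Feasibility of the projection gives $\|P\|_{(k)}-k\theta\le N$, so the triangle inequality yields
$$\theta\ge\eta\lambda-\|E\|_{(k)}/k.\tag{9}$$

By (8), $-\eta G=\varphi[P_0]$ for $\varphi(\sigma)=\min\{\sigma,\eta\lambda\}$. Reading this slice by slice,
$$\min\{\sigma_{s+1}(\bar P_0^{(\omega)}),\eta\lambda\}=\eta\,\sigma_{s+1}(\bar G^{(\omega)})\le\eta\lambda-\eta\delta(s)<\eta\lambda.$$
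The minimum is thus attained by its first entry. Weyl's inequality, (7) and (9) now give
$$\sigma_{r+1}(\bar P^{(\omega)})\le\sigma_{s+1}(\bar P_0^{(\omega)})+\sigma_j(\bar E^{(\omega)})\le\eta\lambda-\eta\delta(s)+\sigma_j(E)\le\theta.\qquad∎$$

### B.5 Proof of Theorem 2

By optimality, $-\mathcal G$ is normal to the ball at $\mathcal X^*$. Apply Lemma 3 to $\mathcal E=\mathcal X-\mathcal X^*-\eta(\nabla f(\mathcal X)-\mathcal G)$, which satisfies
$$\|\mathcal E\|_F\le(1+\eta\beta)\|\mathcal X-\mathcal X^*\|_F,\qquad\|\mathcal E\|_2\le(1+\eta\beta_2)\|\mathcal X-\mathcal X^*\|_2.\qquad∎$$

## Appendix C: Proof omitted from Section 4

*Proof of Theorem 3.* Since $\mathcal X^*$ minimizes $F(\cdot,y^*)$ over the ball, $-\mathcal G$ is normal to the ball at $\mathcal X^*$. Put $\mathcal E=\mathcal X-\mathcal X^*-\eta(\nabla_{\mathcal X}F(\mathcal Z,w)-\mathcal G)$. Then
$$\|\mathcal E\|_F\le\|\mathcal X-\mathcal X^*\|_F+\eta\beta_X\|\mathcal Z-\mathcal X^*\|_F+\eta\beta_{Xy}\|w-y^*\|\le\eta\Delta(r),$$
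where the last step uses $a+b\le\sqrt{2(a^2+b^2)}$ and the hypothesis. Lemma 3 applies. ∎
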